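\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\title{Fluctuation bounds for an inertial proximal method for bilevel equilibrium problems without geometric assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial proximal method of Balhag, Mazgouri and Th\'era for bilevel monotone equilibrium problems, with no geometric condition on the lower level. The upper bifunction is strongly monotone and, on a bounded set, Lipschitz in its second argument; the associated operator may be discontinuous. The inertia is below $1/3$, the penalties increase to infinity and the steps stay away from zero. We prove that in $\R^d$ the trajectory makes $O(\eps^{-C\sqrt d})$ successive moves of size $\eps$, where $C$ is an absolute constant. It therefore has finite $p$-variation for some $p$ of order $\sqrt d$, whatever the conditioning of either level. For large $d$, no convergent method that depends continuously on the data can guarantee an exponent below $cd^{1/3}$. With no restriction on the dimension, the worst-case number of moves is $\exp(\Theta(1/\eps))$. The main tool is an inequality for skew-symmetric matrices of low rank that are nonnegative above the diagonal.
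\end{abstract}

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. An \emph{equilibrium} of a bifunction $f:K\times K\to\R$ is a point $u\in K$ with $f(u,y)\ge0$ for all $y\in K$ \cite{BO}. Minimizers, saddle points and solutions of variational inequalities are examples. When the set $S_f$ of equilibria is not a singleton, a second bifunction $g$ may be used to choose among them. This gives the bilevel problem: find $\bar x\in S_f$ such that
\begin{equation}\tag{$BEP$}
g(\bar x,y)\ge0\qquad\forall y\in S_f .
\end{equation}

The problem comes from the viscosity principle of \cite{CCR}. Moudafi \cite{Mou} solved it by a proximal scheme, under a hypothesis on the unknown trajectory. Chbani and Riahi \cite{CR} replaced that hypothesis by a geometric condition modelled on \cite{ACP}. Balhag, Mazgouri and Th\'era \cite{BMT} then proposed the following method, of which splitting versions are given in \cite{BMRT,MRT}.

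\medskip\hrule\medskip
\noindent\textbf{Algorithm $(IPA)$.} Fix $x_0,x_1\in K$, $\alpha\ge0$ and positive sequences $\{\lambda_n\}$, $\{\beta_n\}$. For $n\ge1$, put $y_n=x_n+\alpha(x_n-x_{n-1})$ and let $x_{n+1}\in K$ satisfy
\begin{equation}\label{algo}
\beta_nf(x_{n+1},y)+g(x_{n+1},y)+\frac1{\lambda_n}\langle x_{n+1}-y_n,y-x_{n+1}\rangle\ge0\qquad\forall y\in K .
\end{equation}
\hrule\medskip

Theorems 1 and 2 of \cite{BMT} assume a summability condition on the Fitzpatrick transform of $f$. Theorem 3 does without it when $g$ is strongly monotone, but gives no quantitative information. No rate of convergence can be uniform in $f$: multiplying $f$ by a small number does not change $(BEP)$, yet it can delay the effect of the constraint as long as one likes (see also \cite{ZCXZ}). Rates for gap functions are known \cite{DMSS}, but they control the distance to $\bar x$ only under an error bound.

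What may still be uniform is the number of times an approximation has to be revised. For a sequence $x=\{x_n\}$, let $N_\eps(x)$ be the supremum of the integers $N$ for which there are indices
\begin{equation}\label{pairs}
n_1<m_1\le n_2<m_2\le\dots\le n_N<m_N
\end{equation}
with $\|x_{m_i}-x_{n_i}\|\ge\eps$ for all $i$. This is the number of \emph{$\eps$-fluctuations} \cite{KS}. The sequence has \emph{finite $p$-variation} if the sums $\sum_j\|x_{n_{j+1}}-x_{n_j}\|^p$ are bounded over all increasing sequences of indices.

In hierarchical minimization the upper objective increases along the penalized solutions, and this bounds their fluctuations. An equilibrium problem has no such objective. We show that the dimension alone provides a substitute. Our only regularity hypothesis, on a suitable convex set $D\subset K$, is
\begin{equation}\tag{$L$}\label{L}
|g(x,y)-g(x,y')|\le M\|y-y'\|\qquad\forall x,y,y'\in D .
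\end{equation}
For $g(x,y)=\langle Bx,y-x\rangle$ it suffices that $B$ be bounded on $D$. Let $g$ be strongly monotone, $\alpha<1/3$, $\inf\lambda_n>0$ and $\beta_n\uparrow+\infty$. Our results are as follows.

\begin{itemize}
\item In $\R^d$ one has $N_\eps(x)=O(\eps^{-C\sqrt d})$ with $C$ absolute (Theorem \ref{main}). A packing argument gives only an exponent proportional to $d$. The theorem also covers some vanishing step sizes.
\item For large $d$, no convergent method that is continuous in the data can guarantee an exponent below $cd^{1/3}$ (Theorem \ref{lower}). This is so even for an affine upper level and a smooth convex lower level.
\item In any Hilbert space $N_\eps(x)\le\exp(O(1/\eps))$, and this order is optimal in the same class of methods (Theorems \ref{main} and \ref{lower}).
\end{itemize}
For merely monotone $g$ we obtain a bound of the first kind for the values of $g$ along bounded sequences of penalized solutions (Theorem \ref{path}). The gap between $d^{1/3}$ and $d^{1/2}$ is left open.

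The closest results known to us assume a Lipschitz operator. K\"ornlein \cite{Kor} and Kohlenbach and Pinto \cite{KP} give rates of metastability for hybrid steepest descent and viscosity methods. Feischl \cite{Fei} and Feischl and Niederkofler \cite{FN} bound the increments of Galerkin solutions on nested subspaces, with exponents that depend on the continuity and stability constants.

Our proofs borrow from matrix theory. Alon, Lee, Shraibman and Vempala \cite{ALSV} showed that the approximate rank of the $N\times N$ triangular matrix of ones lies between the orders $\log^2N$ and $\log^3N$. Their upper bound is essentially Lemma \ref{pattern}. Their lower bound concerns entries of comparable size, whereas we need arbitrarily small entries. To handle these we trade entropy against the mean of a nonnegative matrix, in the spirit of the density arguments of Lovett \cite{Lov} and Sudakov and Tomon \cite{ST}. The example behind the exponent $d^{1/3}$ is self-similar for the dilations of the Heisenberg group, in which related curves were constructed by Antonelli and Young \cite{AY}.

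\section{Background and technical lemmata}

The letters $c,C,C_0,C_1$ denote positive absolute constants; $c$ and $C$ may change from line to line.

\begin{defi}
A function $h:K\times K\to\R$ is an \emph{equilibrium bifunction} if, for each $x$, $h(x,x)=0$ and $h(x,\cdot)$ is convex and lower semicontinuous. It is \emph{monotone} if $h(x,y)+h(y,x)\le0$, and \emph{$\rho$-strongly monotone} ($\rho>0$) if $h(x,y)+h(y,x)\le-\rho\|x-y\|^2$. It is \emph{upper hemicontinuous} if $\limsup_{t\downarrow0}h(x+t(z-x),y)\le h(x,y)$. These inequalities are required for all $x,y,z\in K$.
\end{defi}

\begin{lem}[\cite{BO}]\label{minty}
Let $h$ be a monotone, upper hemicontinuous equilibrium bifunction.
\begin{itemize}
\item[(i)] A point $u\in K$ is an equilibrium of $h$ if and only if $h(y,u)\le0$ for all $y\in K$.
\item[(ii)] For $x\in H$ and $\lambda>0$ there is a unique $z=J^h_\lambda x\in K$ such that $\lambda h(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in K$.
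\end{itemize}
\end{lem}

If $h$ is moreover $\rho$-strongly monotone, then $J_1^h$ is a contraction of ratio $1/(1+\rho)$, so $h$ has exactly one equilibrium.

We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of a matrix and $\|X\|_F$ for its Frobenius norm.

\begin{lem}\label{classical}
\begin{itemize}
\item[(i)] (Hilbert's inequality \cite{HLP}.) For finite families of vectors of a Hilbert space,
\[
\Big|\sum_{i\ne j}\frac{\langle\xi_i,\zeta_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}.
\]
The same holds for square integrable functions on $\R$, with a principal value integral on the left.
\item[(ii)] (Horn's inequality \cite[Section 3.3]{HJ}.) For $p>0$, $\sum_ks_k(XY)^p\le\sum_ks_k(X)^ps_k(Y)^p$.
\end{itemize}
\end{lem}

For probability vectors on a finite set we put
\[
\Ent(\mu)=-\sum_i\mu_i\log\mu_i,\qquad \KL(\mu|\sigma)=\sum_i\mu_i\log\frac{\mu_i}{\sigma_i}.
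\]
The next lemma says that the second moments of an ordered family of vectors cannot be very stable under reweighting, unless the dimension is large.

\begin{lem}\label{rigid}
Let $E$ be a Euclidean space of dimension $m\ge2$, and let $U$ be an orthogonal and skew-symmetric operator on $E$. Let $v_1,\dots,v_N\in E$ satisfy $\langle Uv_i,v_j\rangle\ge0$ for $i\le j$. For a probability vector $\mu$ put $\Sigma(\mu)=\sum_i\mu_iv_iv_i^T$.

Let $\sigma$ be a positive probability vector such that $\Sigma=\Sigma(\sigma)$ is positive definite, commutes with $U$ and has trace at most $1$. Put $X_\mu=\Sigma(\mu)^{1/2}-\Sigma^{1/2}$, and suppose that for some $\gamma\in(0,1]$,
\begin{equation}\label{stable}
\|X_\mu\Sigma^{-1/8}\|_F^2\le\gamma\KL(\mu|\sigma)\qquad\text{for all }\mu .
\end{equation}
Then $\tr\Sigma\le C_0(\gamma^4m)^{1/5}$.
\end{lem}

\begin{proof}
Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $\Sigma$. It suffices to show that
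\begin{equation}\label{sk}
s_k\le C(\gamma/k)^{4/5}\qquad(1\le k\le m).
\end{equation}

\noindent\textbf{Step 1: the two largest eigenvalues.}
If $e$ is an eigenvector for $s_1$, so is $Ue$, and $Ue\perp e$. Cover the plane that they span by four double sectors of half-angle $\pi/8$, and classify the $v_i$ by their projections on this plane. We obtain a set of indices $I$ with $\sigma(I)\ge1/4$ and an orthonormal basis $e',e''$ of the plane such that $|\langle v_i,e'\rangle|\le\frac12|\langle v_i,e''\rangle|$ for $i\in I$. For $\mu=\sigma(\cdot\,|I)$ this gives
\[
\sqrt{s_1}-\|X_\mu e'\|\le\|\Sigma(\mu)^{1/2}e'\|\le\tfrac12\|\Sigma(\mu)^{1/2}e''\|\le\tfrac12\big(\sqrt{s_1}+\|X_\mu e''\|\big).
\]
Hence $\|X_\mu e'\|^2+\|X_\mu e''\|^2\ge s_1/5$. Since $\KL(\mu|\sigma)\le\log4$, \eqref{stable} yields $s_1^{3/4}\le7\gamma$. As $\gamma\le1$, \eqref{sk} holds for $k=1,2$.

From now on we fix $k\ge3$ and put
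\[
\tau=\frac{(k-2)s_k^{3/4}}{25\gamma}.
\]

\noindent\textbf{Step 2: correlations survive reweighting.}
Suppose $\KL(\mu|\sigma)+\KL(\nu|\sigma)\le\tau$. We claim that there are $\phi\in L^2(\mu)$ and $\psi\in L^2(\nu)$, of mean zero and norm at most $1$, such that
\begin{equation}\label{corr}
\sum_{i,j}\mu_i\nu_j\phi_i\psi_j\langle Uv_i,v_j\rangle\ge s_k/2 .
\end{equation}
Define $T_\mu:L^2(\mu)\to E$ by $T_\mu\phi=\sum_i\mu_i\phi_iv_i$. Since $T_\mu T_\mu^*=\Sigma(\mu)$, the polar decomposition gives a linear map $R_\mu:E\to L^2(\mu)$ of norm at most $1$ with $T_\mu R_\mu=\Sigma(\mu)^{1/2}$. Define $T_\nu$ and $R_\nu$ likewise. For $w$ in the span of the first $k$ eigenvectors of $\Sigma$, set
\[
\phi=\sqrt{s_k}\,R_\mu\Sigma^{-1/2}w,\qquad \psi=\sqrt{s_k}\,R_\nu\Sigma^{-1/2}Uw .
\]
Both have norm at most $\|w\|$, because $U$ commutes with $\Sigma$. Both have mean zero when $w$ lies in a certain subspace $F$ of dimension at least $k-2$.

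On $F$ the operators $\Sigma^{-3/8}$ and $\Sigma^{-3/8}U$ have norm at most $s_k^{-3/8}$. Summing over an orthonormal basis of $F$ and using \eqref{stable}, we get
\[
\sum_w\big(\|X_\mu\Sigma^{-1/2}w\|^2+\|X_\nu\Sigma^{-1/2}Uw\|^2\big)\le\gamma\tau s_k^{-3/4}=\frac{k-2}{25}.
\]
So both norms are at most $1/5$ for some unit vector $w\in F$. For this $w$, the left side of \eqref{corr} equals
\[
\langle UT_\mu\phi,T_\nu\psi\rangle=s_k\big\langle Uw+UX_\mu\Sigma^{-1/2}w,\;Uw+X_\nu\Sigma^{-1/2}Uw\big\rangle\ge s_k\Big(1-\frac25-\frac1{25}\Big),
\]
which proves the claim.

\smallskip
\noindent\textbf{Step 3: a lower bound at each scale.}
Let $\iota:[0,1)\to\{1,\dots,N\}$ be the nondecreasing step function that takes the value $i$ on an interval of length $\sigma_i$. Let $1\le l\le\tau/3$, and let $I,I'$ be the left and right halves of a dyadic interval of length $2^{1-l}$. Denote by $\mu^0,\nu^0$ the images under $\iota$ of the uniform laws on $I,I'$. Write $\mathcal W(\mu,\nu)=\sum_{i,j}\mu_i\nu_j\langle Uv_i,v_j\rangle$. We claim that
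\begin{equation}\label{mean}
\mathcal W(\mu^0,\nu^0)\ge s_k\tau/8 .
\end{equation}
Suppose not, and let $(\mu,\nu)$ minimize
\[
G(\mu,\nu)=\mathcal W(\mu,\nu)+\frac{s_k}4\big(\KL(\mu|\mu^0)+\KL(\nu|\nu^0)\big)
\]
over $\mu\ll\mu^0$ and $\nu\ll\nu^0$. The ordering gives $\mathcal W(\mu,\nu)\ge0$. Comparison with $(\mu^0,\nu^0)$ then shows that $\KL(\mu|\mu^0)+\KL(\nu|\nu^0)<\tau/2$. Since $\mu^0,\nu^0\le2^l\sigma$, it follows that
\[
\KL(\mu|\sigma)+\KL(\nu|\sigma)\le\tau/2+2l\log2\le\tau .
\]
Take $\phi,\psi$ from Step 2. For small $|t|$ the pair $((1+t\phi)\mu,(1-t\psi)\nu)$ is admissible. The second derivative of $G$ along this curve at $t=0$ is at most $-s_k+s_k/2<0$. This contradicts minimality and proves \eqref{mean}.

\smallskip
\noindent\textbf{Step 4: summation over the scales.}
By skew-symmetry and Lemma \ref{classical}(i),
\[
\iint_{0\le x<y<1}\frac{\langle Uv_{\iota(x)},v_{\iota(y)}\rangle}{y-x}\,dx\,dy\le\frac\pi2\tr\Sigma\le\frac\pi2 .
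\]
The integrand is nonnegative, and the rectangles $I\times I'$ of Step 3 are disjoint. At level $l$ there are $2^{l-1}$ of them, each of area $4^{-l}$, and $y-x\le2^{1-l}$ on each. By \eqref{mean}, every level $l\le\tau/3$ contributes at least $s_k\tau/32$. Hence either $\tau<3$ or $s_k\tau^2\le96\pi$. The first case gives $s_k\le C(\gamma/k)^{4/3}$, and the second gives $s_k\le C(\gamma/k)^{4/5}$. Both imply \eqref{sk}.
\end{proof}

We can now prove the inequality on which our finite-dimensional upper bounds rest.

\begin{propo}\label{matrix}
Let $r\ge2$ and $0<\delta\le1$. Let $W$ be a real skew-symmetric $2N\times2N$ matrix of rank at most $r$ such that
\[
0\le W_{ij}\le1\quad(i<j),\qquad W_{2i-1,2i}\ge\delta\quad(1\le i\le N).
\]
Then $N\le(2r/\delta)^{C\sqrt r}$.
\end{propo}

\begin{proof}
\textbf{Step 1: an extremal weighting.}
Let $Z_{ij}$ be the average of the four entries of $W$ in rows $2i-1,2i$ and columns $2j-1,2j$. The $N\times N$ matrix $Z$ is skew-symmetric, has rank at most $r$, and satisfies $0\le Z_{ij}\le1$ for $i\le j$. For a probability vector $\mu$ let $Z_\mu=(\sqrt{\mu_i\mu_j}\,Z_{ij})$.

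Fix $C_1\ge4$ with $C_0(4/C_1)^{4/5}<1/3$, and put
\[
q=C_1\sqrt r,\qquad T=12\sqrt r/\delta,\qquad\varphi(s)=s+r^{-1/4}s^{3/4}.
\]
The function
\[
F(\mu,t)=\sum_k\varphi\big(s_k(tZ_\mu)\big)-\log t-\frac1q\Ent(\mu),\qquad 0<t\le T,
\]
is continuous and tends to $+\infty$ as $t\to0$, uniformly in $\mu$. Let $(\sigma,t)$ be a minimizer. Put $\xi=\sum_ks_k(tZ_\sigma)$ and $\zeta=r^{-1/4}\sum_ks_k(tZ_\sigma)^{3/4}$. H\"older's inequality gives $\zeta\le\xi^{3/4}$. Differentiation in $t$ gives $\xi+\frac34\zeta\le1$, with equality if $t<T$. Thus $\xi\le1$, and $\xi>1/3$ if $t<T$.

\smallskip
\noindent\textbf{Step 2: we show that $t=T$.}
Assume $t<T$. In this step we discard the indices outside the support of $\sigma$. Let $E$ be the range of the nonzero skew-symmetric matrix $tZ_\sigma$. On $E$, write its polar decomposition as $tZ_\sigma=-U\Sigma$. Then $\Sigma$ is positive definite with trace $\xi$, and $U$ is orthogonal, skew-symmetric and commutes with $\Sigma$. Let $v_i=\sigma_i^{-1/2}\Sigma^{1/2}Pe_i$, where $P$ is the orthogonal projection onto $E$ and $(e_i)$ is the canonical basis. In the notation of Lemma \ref{rigid},
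\[
\Sigma(\sigma)=\Sigma,\qquad\langle Uv_i,v_j\rangle=tZ_{ij}.
\]

If $V$ has columns $\sqrt{\mu_i}\,v_i$, then $tZ_\mu=V^TU^TV$ and $\Sigma(\mu)=VV^T$. Lemma \ref{classical}(ii) gives
\[
\sum_k\varphi\big(s_k(tZ_\mu)\big)\le\tr\varphi(\Sigma(\mu)),
\]
with equality at $\mu=\sigma$. So $\sigma$ minimizes $\mu\mapsto\tr\varphi(\Sigma(\mu))-\Ent(\mu)/q$. This function is differentiable at $\sigma$, which lies in the relative interior of the simplex. Its derivative in the direction $\mu-\sigma$ therefore vanishes. Subtracting this derivative from the minimality inequality, we obtain
\begin{equation}\label{breg}
r^{-1/4}\tr\Big[\tfrac14\Sigma^{3/4}+\tfrac34\Sigma^{-1/4}\Sigma(\mu)-\Sigma(\mu)^{3/4}\Big]\le\frac1q\KL(\mu|\sigma).
\end{equation}

For $s>0$ and $s'\ge0$, the arithmetic-geometric mean inequality gives
\[
\tfrac14s^{3/4}+\tfrac34s^{-1/4}s'-(s')^{3/4}\ge\tfrac14s^{-1/4}\big(\sqrt{s'}-\sqrt s\big)^2 .
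\]
Let $(s,e)$ and $(s',e')$ run over orthonormal systems of eigenpairs of $\Sigma$ and $\Sigma(\mu)$. Multiply the last inequality by $\langle e,e'\rangle^2$ and sum. This shows that the trace in \eqref{breg} is at least $\frac14\|X_\mu\Sigma^{-1/8}\|_F^2$. Hence \eqref{stable} holds with $\gamma=4r^{1/4}/q\le1$. Lemma \ref{rigid} now gives $\xi\le C_0(4/C_1)^{4/5}<1/3$, a contradiction.

\smallskip
\noindent\textbf{Step 3: the weighting is concentrated.}
Since $t=T$ and $\xi\le1$, we have $\|Z_\sigma\|_F\le1/T$. Let $I=\{i:\sigma_i\le1/(8r)\}$, and consider
\[
Y_{ij}=\sqrt{\sigma_i\sigma_j}\;\frac{W_{2i-1,2j}}{W_{2i-1,2i}}\qquad(i,j\in I).
\]
This matrix has rank at most $r$ and trace $\sigma(I)$. For $i\ne j$ the four entries defining $Z_{ij}$ have the same sign, so $|W_{2i-1,2j}|\le4|Z_{ij}|$. Therefore
\[
\sigma(I)^2\le r\|Y\|_F^2\le r\Big(\frac1{8r}+\frac{16}{\delta^2T^2}\Big)=\frac18+\frac19<\frac14 .
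\]
The complement of $I$ has at most $8r$ elements. Hence $\Ent(\sigma)\le\log(16r)+\frac12\log N$.

Finally, let $\mu$ be uniform. Then $\sum_ks_k(Z_\mu)\le\sqrt r\,\|Z_\mu\|_F\le\sqrt r$, so
\[
-\log T-\frac{\log(16r)+\frac12\log N}q\le F(\sigma,T)\le F(\mu,r^{-1/2})\le2+\log\sqrt r-\frac{\log N}q .
\]
This gives $N\le(16r)^2(12e^2r/\delta)^{2q}$, which implies the result.
\end{proof}

\section{The main results}

From now on, $f$ and $g$ are monotone, upper hemicontinuous equilibrium bifunctions on $K$, and $S_f\ne\emptyset$. By Lemma \ref{minty}, $S_f$ is closed and convex, and $(IPA)$ is well defined. No qualification condition is assumed.

\subsection{Fluctuations of the penalized solutions}

Let $\{\beta_n\}$ be positive and nondecreasing. We call $z=\{z_n\}_{n\ge1}$ a \emph{penalty sequence} if $z_n$ is an equilibrium of $\beta_nf+g$, and $z_n=z_m$ whenever $\beta_n=\beta_m$.

\begin{lem}\label{order}
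Suppose that a penalty sequence lies in a convex set $D\subset K$ on which \eqref{L} holds. Let $u_1,\dots,u_k$ be terms of the sequence, taken with nondecreasing indices. Then there are $b_i\in H$ with $\|b_i\|\le M$ such that the skew-symmetric matrix $W_{ij}=\langle b_i+b_j,u_j-u_i\rangle$ satisfies
\begin{equation}\label{ord}
0\le g(u_i,u_j)\le-g(u_j,u_i)\le W_{ij}\qquad(i<j).
\end{equation}
\end{lem}

\begin{proof}
Let $\beta_n<\beta_m$. We have
\begin{equation}\label{two}
\beta_nf(z_n,z_m)+g(z_n,z_m)\ge0,\qquad\beta_mf(z_m,z_n)+g(z_m,z_n)\ge0 .
\end{equation}
Adding these and using monotonicity gives $(\beta_n-\beta_m)f(z_n,z_m)\ge0$, so $f(z_n,z_m)\le0$. By convexity, $f(u_i,\cdot)\le0$ on the polytope $P_i=\operatorname{conv}\{u_j:j\ge i\}$. The equilibrium inequality of $u_i$ then shows that $g(u_i,\cdot)\ge0$ on $P_i$.

The function $y\mapsto\inf_{y'\in D}\{g(u_i,y')+M\|y-y'\|\}$ is convex and $M$-Lipschitz on $H$, and it equals $g(u_i,\cdot)$ on $D$. It attains its minimum over $P_i$ at $u_i$. So it has a subgradient $b_i$ at $u_i$ with $\|b_i\|\le M$ and
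\[
\langle b_i,u_j-u_i\rangle\ge0\quad(j\ge i),\qquad\langle b_i,u_j-u_i\rangle\le g(u_i,u_j)\quad(\text{all }j).
\]
Together with the monotonicity of $g$, these inequalities give \eqref{ord}.
\end{proof}

Our first theorem does not require strong monotonicity.

\begin{theo}\label{path}
Let $\dim H=d$. Let $z$ be a penalty sequence of diameter at most $\Delta$, contained in a convex set $D\subset K$ on which \eqref{L} holds. If indices as in \eqref{pairs} satisfy $|g(z_{m_i},z_{n_i})|\ge\eta>0$ for all $i$, then
\[
N\le(2dM\Delta/\eta)^{C\sqrt d}.
\]
\end{theo}

\begin{proof}
We may assume $N\ge1$, and then $\eta\le M\Delta$. Apply Lemma \ref{order} to $z_{n_1},z_{m_1},\dots,z_{n_N},z_{m_N}$. The matrix
\[
W_{ij}=\langle b_i,u_j\rangle-\langle u_i,b_j\rangle+\langle b_j,u_j\rangle-\langle b_i,u_i\rangle
\]
has rank at most $2d+2$. Its entries above the diagonal lie in $[0,2M\Delta]$, and $W_{2i-1,2i}\ge\eta$. Apply Proposition \ref{matrix} to $W/(2M\Delta)$.
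\end{proof}

Now let $g$ be $\rho$-strongly monotone. Then $(BEP)$ has a unique solution $\bar x$, and the penalty sequence exists and is unique. Put
\[
D_g=\{y\in K:\ g(\bar x,y)+\rho\|y-\bar x\|^2\le0\}.
\]
This set is convex. It is bounded, because $g(\bar x,\cdot)$ has a continuous affine minorant.

\begin{rem}\label{auto}
If $g$ is the restriction of a monotone equilibrium bifunction on $\R^d$, then \eqref{L} holds on every bounded set. Indeed, let $\|x\|\le R$, and let $y_1,\dots,y_k$ be the vertices of a polytope containing the ball of radius $4R$. On this ball, $g(x,\cdot)\le\max_i(-g(y_i,x))$, and the right side is bounded for $\|x\|\le R$. Since $g(x,x)=0$, convexity bounds $|g(x,\cdot)|$ uniformly on the ball of radius $2R$. This gives \eqref{L} on the ball of radius $R$.
\end{rem}

\begin{propo}\label{strong}
Let $g$ be $\rho$-strongly monotone and let \eqref{L} hold on $D_g$. Then the penalty sequence lies in $D_g$ and has diameter at most $M/\rho$. It converges strongly to $\bar x$ if $\beta_n\to+\infty$. For $0<\eps\le M/\rho$,
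\begin{itemize}
\item[(i)] $N_\eps(z)\le\big(2dM/(\rho\eps)\big)^{C\sqrt d}$ if $\dim H=d$;
\item[(ii)] $N_\eps(z)\le\exp\big(104M/(\rho\eps)\big)$ in any Hilbert space.
\end{itemize}
\end{propo}

\begin{proof}
Since $f(z_n,\bar x)\le0$, we have $g(z_n,\bar x)\ge0$, and strong monotonicity gives $z_n\in D_g$.

Suppose $\beta_n\to+\infty$. For $y\in K$ we have $\beta_nf(y,z_n)\le-g(y,z_n)$, and the right side is bounded above. By Lemma \ref{minty}(i), every weak cluster point of $z$ lies in $S_f$. Weak lower semicontinuity then gives $\liminf g(\bar x,z_n)\ge0$. Since $z_n\in D_g$, it follows that $z_n\to\bar x$.

By \eqref{ord} and strong monotonicity,
\begin{equation}\label{gap}
\rho\|z_n-z_m\|^2\le-g(z_m,z_n)\le M\|z_n-z_m\|\qquad(n<m).
\end{equation}
This bounds the diameter, and (i) is Theorem \ref{path} with $\eta=\rho\eps^2$.

For (ii), first consider $N$ fluctuations of size $\eps$ whose endpoints $u_1,\dots,u_{2N}$ lie in a ball of center $o$ and radius $2\eps$. By \eqref{ord}, \eqref{gap} and two uses of Lemma \ref{classical}(i),
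\[
\rho\sum_{i<j}\frac{\|u_i-u_j\|^2}{j-i}\le\sum_{i<j}\frac{W_{ij}}{j-i}=\sum_{i\ne j}\frac{\langle b_i,u_j-o\rangle}{j-i}-\sum_{i\ne j}\frac{\langle b_i,u_i-o\rangle}{j-i}\le8\pi NM\eps .
\]
For $i<2l-1$ we have $\|u_i-u_{2l-1}\|^2+\|u_i-u_{2l}\|^2\ge\eps^2/2$. Also $\sum_{i<2l-1}1/(2l-i)\ge\log l$. So the left side is at least $\frac12\rho\eps^2\log N!\ge\frac12\rho\eps^2N(\log N-1)$. With $s=M/(\rho\eps)\ge1$, we get $N\le e^{1+16\pi s}$.

Now take a finite initial segment of $z$, and let $N_\eps$ count its fluctuations. Cut the segment into blocks, starting a new block whenever the distance to the first point of the current block reaches $2\eps$. There are at most $N_{2\eps}+1$ blocks, and each boundary between blocks is crossed by at most one pair in \eqref{pairs}. Hence
\[
N_\eps+1\le(N_{2\eps}+1)(1+e^{1+16\pi s})\le(N_{2\eps}+1)e^{52s}.
\]
Iterating until the size exceeds $M/\rho$ gives $N_\eps+1\le e^{104s}$.
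\end{proof}

\begin{rem}
For $i<j\le l$, the proof of Lemma \ref{order} and \eqref{gap} give
\[
\rho\|u_i-u_j\|^2\le\langle b_j,u_j-u_i\rangle\le\langle b_j,u_l-u_i\rangle .
\]
So the starting points of successive $\eps$-fluctuations are $\rho\eps^2/M$-separated. Comparing volumes gives the exponent $2d$, which (i) improves to $C\sqrt d$.
\end{rem}

\subsection{Fluctuations of the inertial trajectory}

We impose the following condition on the parameters.
\begin{itemize}
\item[$(P)$] $0\le\alpha<1/3$; $\{\beta_n\}$ is nondecreasing and tends to $+\infty$; and $\lambda_n\ge\underline\lambda\,n^{-a}$ with $\underline\lambda>0$ and $a\in[0,1)$. If $a>0$, then also $\beta_{n+1}\le(1+\ell/n)\beta_n$ for some $\ell>0$.
\end{itemize}
Thus the penalties may grow at any speed when the steps stay away from zero. The choices $\lambda_n=n^{-a}$ and $\beta_n=n^b$ are allowed for $0\le a<1$ and $b>0$.

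\begin{theo}\label{main}
Let $g$ be $\rho$-strongly monotone, let \eqref{L} hold on $D_g$, and assume $(P)$. Then the sequence $x$ generated by \eqref{algo} converges strongly to $\bar x$. Moreover, there is a constant $\kappa$, depending only on $\alpha,\underline\lambda,a,\ell,\rho,M$ and upper bounds for $\|x_0-\bar x\|$ and $\|x_1-\bar x\|$, such that the following hold for $0<\eps\le1$.
\begin{itemize}
\item[(i)] If $\dim H=d$, then
\[
N_\eps(x)\le(\kappa d/\eps)^{p_0},\qquad p_0=C\sqrt d+\frac1{1-a},
\]
and $x$ has finite $p$-variation for every $p>p_0$.
\item[(ii)] In any Hilbert space, $N_\eps(x)\le\exp(\kappa/\eps)$.
\end{itemize}
\end{theo}

\begin{proof}
The constants $\kappa_i>0$ below have the same dependence as $\kappa$.

\smallskip
\noindent\textbf{Step 1: the trajectory follows the penalty sequence.}
We use the energy of Alvarez and Attouch \cite{AA},
\[
Q(u,v)=\|u\|^2-\alpha\|v\|^2+2\alpha\|u-v\|^2=(1-2\alpha)\|u\|^2+\alpha\|2u-v\|^2 .
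\]
Its square root is a seminorm, $Q(u,u)\le\|u\|^2$, and $\frac14\|u\|^2\le Q(u,v)\le\|u\|^2+\|u-v\|^2$.

Take $y=z_n$ in \eqref{algo}. Strong monotonicity gives
\[
(1+2\rho\lambda_n)\|x_{n+1}-z_n\|^2\le\|y_n-z_n\|^2-\|x_{n+1}-y_n\|^2 .
\]
Moreover,
\begin{align*}
\|y_n-z_n\|^2&=(1+\alpha)\|x_n-z_n\|^2-\alpha\|x_{n-1}-z_n\|^2+\alpha(1+\alpha)\|x_n-x_{n-1}\|^2,\\
\|x_{n+1}-y_n\|^2&\ge(1-\alpha)\|x_{n+1}-x_n\|^2-\alpha(1-\alpha)\|x_n-x_{n-1}\|^2 .
\end{align*}
With $e_n=Q(x_{n+1}-z_n,x_n-z_n)^{1/2}$, these three relations yield
\[
e_n^2+2\rho\lambda_n\|x_{n+1}-z_n\|^2+(1-3\alpha)\|x_{n+1}-x_n\|^2\le Q(x_n-z_n,x_{n-1}-z_n).
\]
Put $z_0=z_1$ and $d_n=\|z_n-z_{n-1}\|$. Then $e_0\le\kappa_1$ by Proposition \ref{strong}, and for $n\ge1$,
\begin{equation}\label{track}
e_n\le\theta_n(e_{n-1}+d_n),\qquad\theta_n=\big(1+\min\{2\rho\lambda_n,1-3\alpha\}\big)^{-1/2}.
\end{equation}

Let $E_\eps$ be the number of indices $n\ge1$ with $e_n>\eps/8$. We have $\|x_{n+1}-z_n\|\le2e_n$, and each index is an endpoint of at most two pairs in \eqref{pairs}. Hence
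\begin{equation}\label{transfer}
N_\eps(x)\le N_{\eps/2}(z)+2E_\eps+4 .
\end{equation}

\noindent\textbf{Step 2: we bound $E_\eps$.}

\underline{Case $a=0$.} Here $\theta_n\le\theta<1$, so
\[
e_n\le\theta^ne_0+\sum_{m=1}^n\theta^{n-m}d_m .
\]
Let $\eta=(1-\theta)\eps/16$. The terms with $d_m<\eta$ contribute at most $\eps/16$ to each $e_n$. At most $N_\eta(z)$ indices have $d_m\ge\eta$, and $d_m\le M/\rho$. So the remaining terms, summed over all $n$, amount to at most $(e_0+N_\eta(z)M/\rho)/(1-\theta)$. Therefore
\[
E_\eps\le\big(e_0+N_\eta(z)M/\rho\big)/\eta .
\]

\underline{Case $a>0$.} Divide the two inequalities \eqref{two}, with $m=n+1$, by $\beta_n$ and $\beta_{n+1}$ respectively, and add them. Strong monotonicity gives
\[
\rho d_{n+1}^2\le(\beta_{n+1}/\beta_n-1)\,g(z_n,z_{n+1})\le\ell Md_{n+1}/n .
\]
Thus \eqref{track} implies $e_n\le(1-\kappa_2n^{-a})e_{n-1}+\kappa_3/n$ with $\kappa_2\le1$. It follows that $e_n\le\kappa_4n^{a-1}$. Indeed, this bound passes from $n-1$ to $n$ once $\kappa_2n^{1-a}\ge4$ and $\kappa_4\ge2\kappa_3/\kappa_2$, and $\kappa_4$ can be enlarged to cover the earlier indices. Hence $E_\eps\le(8\kappa_4/\eps)^{1/(1-a)}$.

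\smallskip
\noindent\textbf{Step 3: conclusion.}
In both cases $E_\eps$ is finite for every $\eps$, so $e_n\to0$ and $x_n\to\bar x$. From \eqref{transfer} and Step 2,
\[
N_\eps(x)\le(\kappa_5/\eps)^{1/(1-a)}\big(1+N_{\eps/\kappa_5}(z)\big).
\]
Proposition \ref{strong} now gives the bounds in (i) and (ii). Finally, if $R$ is the diameter of the trajectory, then
\[
\sum_j\|x_{n_{j+1}}-x_{n_j}\|^p\le\int_0^Rp\,\eps^{p-1}N_\eps(x)\,d\eps ,
\]
and in case (i) the integral is finite for $p>p_0$.
\end{proof}

\begin{rem}
Let $N$ be the integer part of either bound in Theorem \ref{main}. Among any $N+1$ consecutive time windows, however long, there is one on which the trajectory has diameter less than $\eps$. This is a rate of metastability in the sense of \cite{Kor,KP}, obtained without a Lipschitz operator.
\end{rem}

\subsection{Lower bounds}

Let $K$ be a closed Euclidean ball, and let $g(x,y)=\langle Bx,y-x\rangle$ with $B$ affine and strongly monotone. A \emph{chain} is a finite or infinite sequence $\{u_j\}$ in $K$ with $g(u_i,u_j)\ge0$ for $i<j$. To a chain and nonnegative summable weights $\mathbf t=(t_j)$ we attach the lower level
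\[
f_{\mathbf t}(x,y)=\psi_{\mathbf t}(y)-\psi_{\mathbf t}(x),\qquad\psi_{\mathbf t}(x)=\sum_jt_j\min\{g(u_j,x),0\}^2 .
\]
The function $\psi_{\mathbf t}$ is convex and has a Lipschitz gradient.

\begin{defi}
A \emph{continuous convergent method} for this family is a sequence of maps $\mathbf t\mapsto x_n(\mathbf t)$, each continuous for the $\ell^1$ norm, such that $x_n(\mathbf t)$ converges to the solution of $(BEP)$ for every $\mathbf t$.
\end{defi}

Under $(P)$, with fixed starting points, $(IPA)$ is such a method. Convergence follows from Theorem \ref{main}. For continuity, add the inequalities \eqref{algo} for two weights $\mathbf t,\mathbf t'$ to get
\[
\|x_{n+1}-x_{n+1}'\|\le\|y_n-y_n'\|+\lambda_n\beta_n\operatorname{Lip}_K(\psi_{\mathbf t}-\psi_{\mathbf t'}).
\]

\begin{lem}\label{visit}
For every chain, every continuous convergent method and all $\eta_j>0$, there are weights $\mathbf t$ and indices $n_1<n_2<\cdots$ such that $\|x_{n_j}(\mathbf t)-u_j\|<\eta_j$ for all $j$.
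\end{lem}

\begin{proof}
Let $\mathbf t^j=(t_1,\dots,t_j,0,\dots)$ with $t_1,\dots,t_j>0$. The lower solution set is then $\{x\in K:g(u_i,x)\ge0,\ i\le j\}$. It contains $u_j$, and $u_j$ solves $(BEP)$.

Start with $t_1=1$. Given $\mathbf t^j$, choose $n_j>n_{j-1}$ with $\|x_{n_j}(\mathbf t^j)-u_j\|<\eta_j$. This inequality persists on a closed $\ell^1$ ball of some radius $r_j>0$ around $\mathbf t^j$. Set $t_{j+1}=2^{-j-1}\min_{i\le j}r_i$. The resulting $\mathbf t$ lies in all these balls.
\end{proof}

It remains to build long chains. We regard $\C^m$ as a real Euclidean space and put $\omega(v,v')=\langle\mathrm iv,v'\rangle=\operatorname{Im}\sum_k\bar v_kv_k'$.

\begin{lem}[cf.\ \cite{ALSV}]\label{pattern}
Let $A\ge2$ be an integer, $\Lambda=\log(10\pi A)$ and $m=\lceil200\Lambda^3\rceil$. There are $v_1,\dots,v_A\in\C^m$ with $\|v_j\|^2=\Lambda$ and $1\le\omega(v_i,v_j)\le2$ for $i<j$.
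\end{lem}

\begin{proof}
Draw $\xi_1,\dots,\xi_m$ independently with density $1/(\Lambda\xi)$ on $[1/(10A),\pi]$. Put $v_j=\sqrt{\Lambda/m}\,(e^{\mathrm ij\xi_k})_{k\le m}$. Then $\omega(v_i,v_j)=S(j-i)$, where $S(h)=\frac\Lambda m\sum_k\sin(h\xi_k)$.

For integers $h\ge1$, the integral $\int_0^{\pi h}\frac{\sin s}s\,ds$ lies between its values at $h=2$ and $h=1$, hence in $[1.41,1.86]$. So $\mathbb ES(h)\in[1.31,1.86]$ for $1\le h<A$. By Hoeffding's inequality,
\[
\mathbb P\big(|S(h)-\mathbb ES(h)|\ge0.1\big)\le2e^{-m/(200\Lambda^2)}<1/A .
\]
A union bound over $h$ completes the proof.
\end{proof}

\begin{theo}\label{lower}
\begin{itemize}
\item[(i)] For every sufficiently large $d$ there are a ball $K\subset\R^d$, an affine strongly monotone $B$ and a chain with the following property. Every continuous convergent method has, for some $\mathbf t$, a trajectory of infinite $p$-variation for all $1\le p<cd^{1/3}$.
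\item[(ii)] Let $\rho,\eps>0$ and $M\ge50\rho\eps$. There are a Euclidean ball $K$ of radius $2\eps$, a linear $\rho$-strongly monotone $B$ with $\|Bx\|\le M$ on $K$, and a chain with the following property. Every continuous convergent method has, for some $\mathbf t$,
\[
N_\eps(x)\ge\frac1{32}\exp\Big(\frac M{10\rho\eps}\Big)-2 .
\]
\end{itemize}
\end{theo}

\begin{proof}
(i) Take the largest $A$ for which $2m+1\le d$ in Lemma \ref{pattern}. Then $\log A\ge cd^{1/3}$ and $\Lambda>4$. We work in $\C^m\times\R$; on any remaining coordinates, $B$ is the identity and the chain is zero.

Let $\theta=1/20$. For a word $w=(w_0,w_1,\dots)$ with letters in $\{1,\dots,A\}$, put
\[
u(w)=\sum_{l\ge0}\theta^lv_{w_l},\qquad\chi(w)=\sum_{l<l'}\theta^{l+l'}\omega(v_{w_l},v_{w_{l'}}).
\]
Then $\|u(w)\|\le2\sqrt\Lambda$ and $|\chi(w)|\le0.11$. Define
\[
\Gamma(w,w')=\omega(u(w),u(w'))+\chi(w)-\chi(w').
\]
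If $w_0<w_0'$, then $\omega(u(w),u(w'))\ge1-2((1-\theta)^{-2}-1)\ge0.78$. Hence $\Gamma(w,w')\ge1/2$ and $\|u(w)-u(w')\|\ge1/(4\sqrt\Lambda)$.

Prefixing a letter $j$ to a word changes $u$ into $v_j+\theta u$, and $\chi$ into $\theta\omega(v_j,u)+\theta^2\chi$. Prefixing the same letter to both words therefore multiplies $\Gamma$ by $\theta^2$. So if $w<w'$ in the lexicographic order and they first differ at position $l$, then
\begin{equation}\label{self}
\Gamma(w,w')\ge\frac{\theta^{2l}}2,\qquad\frac{\theta^l}{4\sqrt\Lambda}\le\|u(w)-u(w')\|\le4\sqrt\Lambda\,\theta^l,\qquad|\chi(w)-\chi(w')|\le5\theta^l .
\end{equation}
The two upper bounds come directly from the defining series.

Let $\rho=1/(50\Lambda)$ and $B(u,h)=(\mathrm iu,1)+\rho(u,h)$. This operator is $\rho$-strongly monotone. Let $X(w)=(u(w),h(w))$, where $h(w)\in[-1,1]$ solves
\[
h+\tfrac\rho2h^2=-\chi(w)-\tfrac\rho2\|u(w)\|^2 .
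\]
The left side has derivative at least $1/2$ on $[-1,1]$, and the right side has modulus at most $1/2$. So $h(w)$ exists, and \eqref{self} gives $|h(w)-h(w')|\le11\theta^l$. Hence $\|X(w)-X(w')\|^2\le50\Lambda\theta^{2l}$. By the choice of $h$,
\[
\langle BX(w),X(w')-X(w)\rangle=\Gamma(w,w')-\tfrac\rho2\|X(w)-X(w')\|^2\ge0\qquad(w<w').
\]
Let $K$ be a ball containing all the $X(w)$. Every increasing sequence of words then gives a chain.

For each $k\ge1$, take the $A^{k^2}$ words consisting of $k$ letters $A$, one letter $1$, any $k^2$ letters, and then only letters $1$. Listed in increasing order, all these words form one sequence. By \eqref{self}, the sum of the $p$-th powers of the increments in the $k$-th group is at least
\[
(A^{k^2}-1)\Big(\frac{\theta^{k^2+k}}{4\sqrt\Lambda}\Big)^p .
\]
This tends to infinity with $k$ when $p<\log A/\log20$. Lemma \ref{visit} with $\eta_j=2^{-j}$ proves (i).

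\smallskip
(ii) Apply Lemma \ref{pattern} with $A=\lfloor e^{M/(10\rho\eps)}/32\rfloor$, so that $10\rho\eps\Lambda\le M$. Let $K$ be the ball of radius $2\eps$ centered at the origin of $\C^m\times\R$. Put
\[
B(u,h)=\rho(u,h)+4\rho\Lambda(\mathrm iu,0),\qquad u_j=\eps\big(v_j/\sqrt\Lambda,\,(-1)^j\big)\quad(1\le j\le A).
\]
Then $\|Bx\|\le M$ on $K$. All the $u_j$ have norm $\sqrt2\,\eps$, so for $i<j$,
\[
\langle Bu_i,u_j-u_i\rangle=4\rho\eps^2\omega(v_i,v_j)-\tfrac\rho2\|u_i-u_j\|^2\ge0 .
\]
Consecutive points of this chain are at distance at least $2\eps$. Lemma \ref{visit} with $\eta_j=\eps/2$ gives $N_\eps(x)\ge A-1$.
\end{proof}

\section{Application to optimization and saddle point problems}

\subsection{Hierarchical minimization}

Let $\varphi:H\to\R$ be continuous, with $\varphi-\frac\rho2\|\cdot\|^2$ convex. The bifunction
\[
g(x,y)=\varphi(y)-\varphi(x)-\tfrac\rho2\|y-x\|^2
\]
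is $\rho$-strongly monotone, and $(BEP)$ is the minimization of $\varphi$ over $S_f$. The first part of the proof of Lemma \ref{order} gives the classical inequality
\[
\tfrac\rho2\|z_m-z_n\|^2\le\varphi(z_m)-\varphi(z_n)\qquad(n<m).
\]
Since $\varphi(z_n)\le\varphi(\bar x)$, the penalty sequence has finite $2$-variation in every dimension. By Theorem \ref{lower}(i), no exponent independent of the dimension exists once an arbitrary skew-symmetric linear term is allowed at the upper level.

\subsection{Equilibrium problem under a saddle point constraint}

Let $K=K_1\times K_2\subset\R^{d_1}\times\R^{d_2}$. Let $\mathcal L:K\to\R$ be continuous and convex-concave, with at least one saddle point. Its saddle points are the equilibria of
\[
f((u,v),(u',v'))=\mathcal L(u',v)-\mathcal L(u,v').
\]
Let $\Phi:\R^{d_1}\times\R^{d_2}\to\R$ be such that $\Phi(u,v)-\frac\rho2\|u\|^2+\frac\rho2\|v\|^2$ is convex-concave, and set
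\[
g((u,v),(u',v'))=\Phi(u',v)-\Phi(u,v')-\tfrac\rho2\big(\|u'-u\|^2+\|v'-v\|^2\big).
\]
This is a continuous, $\rho$-strongly monotone equilibrium bifunction on the whole space. The solution of $(BEP)$ is the saddle point of $\Phi$ on the set of saddle points of $\mathcal L$. Neither function needs to be differentiable. Remark \ref{auto} and Theorem \ref{main} give the following.

\begin{coro}
For these $f$ and $g$, and under $(P)$, the sequence generated by $(IPA)$ converges to the solution of $(BEP)$. It has finite $p$-variation for every $p>C\sqrt{d_1+d_2}+1/(1-a)$.
\end{coro}

\section{Concluding remark}

For a strongly monotone upper level satisfying \eqref{L}, the fluctuations of $(IPA)$ under $(P)$ can be bounded with no information on the geometry of the lower level. In $\R^d$, with steps bounded away from zero, the best variation exponent valid for all such problems lies between $cd^{1/3}$ and $C\sqrt d$ for large $d$. We have not determined its order, and the gap mirrors the one between the two approximate rank bounds of \cite{ALSV}. For merely monotone $g$, Theorem \ref{path} concerns only the values of $g$ along the penalized solutions. It does not assert the weak convergence of the iterates, about which \cite{BMT} asks.

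\begin{thebibliography}{99}\small

\bibitem{ALSV} N.~Alon, T.~Lee, A.~Shraibman and S.~Vempala, \emph{The approximate rank of a matrix and its algorithmic applications}, Proc. 45th ACM Symposium on Theory of Computing (2013), pp.~675--684.

\bibitem{AA} F.~Alvarez and H.~Attouch, \emph{An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping}, Set-Valued Anal., 9 (2001), pp.~3--11.

\bibitem{AY} G.~Antonelli and R.~Young, \emph{Vertical curves and vertical fibers in the Heisenberg group}, preprint, 2024.

\bibitem{ACP} H.~Attouch, M.-O.~Czarnecki and J.~Peypouquet, \emph{Prox-penalization and splitting methods for constrained variational problems}, SIAM J. Optim., 21 (2011), pp.~149--173.

\bibitem{BMRT} A.~Balhag, Z.~Mazgouri, H.~Riahi and M.~Th\'era, \emph{An inertial proximal splitting algorithm for hierarchical bilevel equilibria in Hilbert spaces}, arXiv:2502.20999.

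\bibitem{BMT} A.~Balhag, Z.~Mazgouri and M.~Th\'era, \emph{Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems}, arXiv:2210.10714.

\bibitem{BO} E.~Blum and W.~Oettli, \emph{From optimization and variational inequalities to equilibrium problems}, Math. Student, 63 (1994), pp.~123--145.

\bibitem{CCR} O.~Chadli, Z.~Chbani and H.~Riahi, \emph{Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities}, J. Optim. Theory Appl., 105 (2000), pp.~299--323.

\bibitem{CR} Z.~Chbani and H.~Riahi, \emph{Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems}, Numer. Algebra Control Optim., 3 (2013), pp.~353--366.

\bibitem{DMSS} P.~Dvurechensky, M.~Marschner, S.~Shtern and M.~Staudigl, \emph{Extragradient methods with complexity guarantees for hierarchical variational inequalities}, arXiv:2512.20791.

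\bibitem{Fei} M.~Feischl, \emph{Inf-sup stability implies quasi-orthogonality}, Math. Comp., 91 (2022); arXiv:2008.12198.

\bibitem{FN} M.~Feischl and D.~Niederkofler, \emph{Quasi-orthogonality is a geometric property}, arXiv:2611.25919.

\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{HJ} R.~A.~Horn and C.~R.~Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{KP} U.~Kohlenbach and P.~Pinto, \emph{Quantitative translations for viscosity approximation methods in hyperbolic spaces}, arXiv:2102.03981.

\bibitem{KS} U.~Kohlenbach and P.~Safarik, \emph{Fluctuations, effective learnability and metastability in analysis}, Ann. Pure Appl. Logic, 165 (2014), pp.~266--304.

\bibitem{Kor} D.~K\"ornlein, \emph{Quantitative strong convergence for the hybrid steepest descent method}, arXiv:1610.00517.

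\bibitem{Lov} S.~Lovett, \emph{Communication is bounded by root of rank}, J. ACM, 63 (2016), Article 1.

\bibitem{MRT} Z.~Mazgouri, H.~Riahi and M.~Th\'era, \emph{Weak and strong convergence of a relaxed inertial proximal splitting algorithm for solving hierarchical equilibrium problems}, arXiv:2509.23817.

\bibitem{Mou} A.~Moudafi, \emph{Proximal methods for a class of bilevel monotone equilibrium problems}, J. Global Optim., 47 (2010), pp.~287--292.

\bibitem{ST} B.~Sudakov and I.~Tomon, \emph{Matrix discrepancy and the log-rank conjecture}, arXiv:2311.18524.

\bibitem{ZCXZ} H.~Zhang, L.~Chen, J.~Xu and J.~Zhang, \emph{Functionally constrained algorithm solves convex simple bilevel problems}, arXiv:2409.06530.

\end{thebibliography}
\end{document}
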